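# The Cost of Compact Hypotheses in Example-Guided Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Of the two main strategies for top-down induction of logic programs, Covering can find the more compact hypotheses, while Divide-and-Conquer can run in time linear, rather than quadratic, in the number of examples. We investigate, for non-recursive target predicates, whether compactness has to be paid for in this way.

Suppose first that the problem has *edge* $\gamma$: every clause that needs specialising has a resolvent whose share of the positive examples, however these are weighted, exceeds its share of the negative examples by at least $\gamma$. We present a deterministic strategy that, from $p$ positive and $n$ negative examples, finds a valid hypothesis with $\tilde O(n^{\rho(\gamma)})$ clauses using $\tilde O(p+n)$ coverage checks, where $\rho(\gamma)=1-\mathrm e\gamma+O(\gamma^2)$. Here $\gamma$ and the number of resolvents per clause are regarded as fixed. In the worst case no strategy achieves a smaller exponent at any cost, and Divide-and-Conquer cannot do better than $1-O(\gamma^2)$.

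Without such an assumption, the quadratic cost is unavoidable unless the Orthogonal Vectors conjecture fails. For $s$ examples with $d$ Boolean attributes, no algorithm running in time $s^{2-\varepsilon}d^{O(1)}$ can then guarantee a valid hypothesis with at most $d^{1-\varepsilon}$ times as many clauses as Covering finds using information gain.

## 1 Introduction

A logic program can be induced from examples by specialising an overly general hypothesis with resolution. We consider this task in the form given by Boström and Idestam-Almquist [5].

**Given:** a definite clause $C_0$ (overly general hypothesis), a definite program $B$ (background predicates), and sets $E^+$ and $E^-$ of $p\ge1$ positive and $n\ge1$ negative ground examples, all covered by $C_0$.

**Find:** a small *valid hypothesis*, i.e. a set of derived clauses that together cover all of $E^+$ and nothing in $E^-$.

A *derived clause* is $C_0$, or a resolvent of a derived clause and a clause in $B$. A clause *covers* an example if the example follows from the clause and $B$. As in [5], the target predicate occurs neither in $B$ nor in the body of $C_0$. We write $s=p+n$, and $\tilde O$ hides factors polylogarithmic in $s$.

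Two strategies are compared in [5]. Covering derives one clause at a time, starting from $C_0$ each time. Divide-and-Conquer unfolds $C_0$ and continues recursively with the resolvents. Covering has the larger hypothesis space, but the bound on its cost is quadratic in $s$. The bound for Divide-and-Conquer is linear when each example has one SLD-refutation. This leaves open whether the extra cost belongs to the Covering algorithm or to the task of finding compact hypotheses.

Several systems aim at both speed and compactness, e.g. RIPPER [8], CWS [10] and Reconsider-and-Conquer [4], but the evidence for their compactness is experimental. The closest guarantee known to us is that of Kearns and Mansour [13]. Under a weak hypothesis assumption with advantage $\gamma$, they show that top-down induction with a suitable criterion gives a decision tree with error $\varepsilon$ and $(1/\varepsilon)^{O(1/\gamma^2)}$ nodes. Boosting [11, 9] gives much smaller classifiers, but these are weighted votes and lie outside the hypothesis space. Hardness results such as [14] compare a learner with the smallest hypothesis, and so do not tell whether the greedy hypothesis can be matched faster.

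We give two answers. Under a weak hypothesis assumption, the best worst-case size exponent of the whole hypothesis space of Covering is attainable at nearly linear cost (Theorem 1). In general, even approaching the compactness of Covering takes essentially quadratic time, assuming the Orthogonal Vectors conjecture (Theorem 3).

Section two presents the new strategy and section three analyses it. Section four presents the lower bound, and section five contains concluding remarks. The formal statements and their proofs are in the appendices.

## 2 Covering and Breadth-First Covering

### 2.1 Covering

Covering replaces the current clause by one of its resolvents until no negative example is covered. It then adds the clause to the hypothesis, removes the covered positive examples and returns to $C_0$.

Suppose the current clause covers $P$ remaining positive and $N$ negative examples, and a resolvent covers $P'>0$ and $N'$. The resolvent is chosen to maximise the information gain [17, 5]

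$$G=P'\ln\frac{q'}{q},\qquad q=\frac{P}{P+N},\qquad q'=\frac{P'}{P'+N'}.$$

Our lower bounds use only *Boolean problems*, in which the program is:

```
t(I,X1,...,Xd):- bit(X1), ..., bit(Xd).
bit(0).
bit(1).
```

The argument `I` names the example, so an attribute vector may occur several times. We require that no vector is both positive and negative. A derived clause is a set of tests of the form *attribute = value*. A hypothesis produced by Divide-and-Conquer is a set of leaves of a decision tree. Every example has one SLD-refutation, so Divide-and-Conquer has linear cost on these problems.

### 2.2 The Edge of a Problem

Let $C$ be a derived clause that covers both positive and negative examples. Give its positive examples non-negative weights, not all zero. For a resolvent $R$ of $C$, let $a(R)$ be the fraction of this weight that $R$ covers, and let $b(R)$ be the fraction of the negative examples of $C$ that $R$ covers.

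The problem has *edge* $\gamma\in(0,1)$ if, for every such clause and weighting, some resolvent satisfies

$$a(R)-b(R)\ge\gamma .$$

This is a form of the weak hypothesis assumption of [13]. For instance, suppose a Boolean problem admits a probability distribution over tests that each positive example passes with probability at least $\theta+\gamma$, and each negative example with probability at most $\theta$. Averaging over the tests shows that the problem has edge $\gamma$.

Define

$$\rho(\gamma)=\sup\left\{\frac{\ln a}{\ln b}\;:\;0<b<a\le1,\ a-b\ge\gamma\right\}.$$

For such $a$ and $b$ we have $a\ln(a/b)\ge a-b\ge\gamma$ and $a\ln(1/a)\le1/\mathrm e$. Hence $\ln(a/b)\ge \mathrm e\gamma\ln(1/a)$, which gives $\rho(\gamma)\le1/(1+\mathrm e\gamma)$. For $\gamma<1/\mathrm e$, the choice $a=1/\mathrm e$ gives $\rho(\gamma)\ge1/(1-\ln(1-\mathrm e\gamma))$. Thus $\rho(\gamma)=1-\mathrm e\gamma+O(\gamma^2)$.

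### 2.3 Breadth-First Covering

Covering is expensive because every clause starts again from all negative examples. Divide-and-Conquer shares this work, but it must keep every resolvent that covers a positive example, including those less precise than their parent.

Breadth-First Covering (Figure 1) shares the work and keeps only resolvents that improve on their parent. It advances a list of *entries* $(C,\mu,S,N)$ by one resolution step per round. Here $C$ is a clause, $\mu\in[1,2)$ is its *mass*, $N$ is the set of negative examples covered by $C$, and $S$ contains some of the positive examples covered by $C$. The entry is said to *list* the members of $S$.

When a resolvent retains a fraction $a$ of the positive weight, its mass is multiplied by $1/a$ and divided among copies. A positive example therefore gains mass in some entries and loses it in others. The weights ensure that no example loses too often.

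In the figure, $S_R$ and $N_R$ are the parts of $S$ and $N$ covered by $R$, and $w(S)$ is the total weight of $S$. The ratio $\ln a/\ln b$ is read as $0$ when $b=0$.

```
FUNCTION BFC(C0, B, E+, E-, γ)
  T := ⌊(ln n)/γ⌋ + 1;  η := γ/(16T);  K := ⌊2 ln(p(T+1))/η⌋ + 1
  H := ∅;  w(x) := 1 for all x in E+
  F := a list of K copies of (C0, 1, E+, E-)
  REPEAT T TIMES
    F' := the empty list
    FOR each (C, μ, S, N) in F with S ≠ ∅, in turn, DO
      Compute a = w(S_R)/w(S) and b = |N_R|/|N| for each resolvent R of C
      IF no resolvent has a - b ≥ γ THEN FAIL
      Among those that do, select R with the least (ln a)/(ln b)
      FOR each x in S DO
        Δ := μ/a - μ if x is in S_R, and Δ := -μ otherwise
        w(x) := w(x)(1 - ηΔ)
      IF b = 0 THEN H := H ∪ {R}
      ELSE append j = ⌊μ/a⌋ copies of (R, μ/(aj), S_R, N_R) to F'
    FOR each x listed in more than K entries of F' DO       (trimming)
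      Remove x from all but the first K of them;  w(x) := 1
    F := F'
  RETURN H
```

Figure 1: The Breadth-First Covering algorithm.

**Example** Consider the Boolean problem with positive vectors 110, 101, 011 and negative vectors 100, 010, 001, which has edge $1/3$. For the first entry the algorithm may select

```
t(I,1,X2,X3):- bit(X2), bit(X3).
```

with $a=2/3$ and $b=1/3$. This gives one new entry of mass $3/2$. The weights of 110 and 101 become $1-\eta/2$, and that of 011 becomes $1+\eta$. For the second copy of $C_0$, a test on `X2` or `X3` is therefore preferred, and either one recovers the example just lost. ■

Several ingredients are borrowed. Reweighting positive examples is used in weighted covering [15], and cloning promising search states in [2]. The update $1-\eta\Delta$ and its second-order analysis come from [6]. The ratio $\ln a/\ln b$ is the exponent of locality-sensitive hashing [12]. The closest idea is that of Christiani and Pagh [7], who use a random branching process to share prefixes among the filters of a similarity search structure. In our setting no distribution over tests is given, and the useful tests may change from clause to clause.

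## 3 Theoretical Analysis

### 3.1 Computational Complexity

Following [5], we count the checks of whether a clause covers an example. Let $m$ bound the number of clauses defining a predicate, and let $l$ bound the length of the SLD-refutations of the examples. A derived clause that covers an example then has at most $ml$ resolvents.

Breadth-First Covering makes at most

$$ml\,KT\,s=O\big(ml\,\gamma^{-3}\,s\log^3(s/\gamma)\big)$$

checks, and it returns a valid hypothesis whenever the problem has edge $\gamma$. The proof is in Appendix A. Unlike the linear bound for Divide-and-Conquer, this bound also holds when examples have several SLD-refutations. With arithmetic at unit cost, the remaining work exceeds the bound by at most a factor $O(1/\gamma)$, due to the copying of lists.

The edge need not be known. One can try $\gamma'=1/2,1/4,\ldots$ until a call succeeds, which happens for some $\gamma'>\gamma/2$. The cost bound increases by a constant factor. Every selected resolvent in the successful call has $\ln a/\ln b\le\rho(\gamma)$. This holds by definition if $\gamma'\ge\gamma$, and otherwise because a resolvent with $a-b\ge\gamma$ is among the candidates.

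### 3.2 The Size of the Hypotheses

On a problem with edge $\gamma$, the hypothesis has at most

$$Kn^{\rho(\gamma)}=O\big(\gamma^{-2}\,n^{\rho(\gamma)}\log^2(s/\gamma)\big)$$

clauses, as is also shown in Appendix A.

Appendix B provides two bounds for comparison, both on Boolean problems with edge $\gamma$, $p=n$ and $O(\log n)$ attributes. First, no exponent below $\rho(\gamma)$ can be guaranteed, even by exhaustive search. Second, whatever heuristic it uses, Divide-and-Conquer cannot guarantee an exponent below

$$\sigma(\gamma)=\frac1{1-\frac12\log_2(1-\gamma^2)}=1-\frac{\gamma^2}{2\ln2}+O(\gamma^4).$$

Covering checks all negative examples for every clause it produces, so the first bound also bounds its cost from below. For Boolean problems with edge $\gamma$, $p=n$ and logarithmically many attributes, the worst-case exponents of $n$ are as follows.

| Strategy | Clauses | Checks |
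|---|---|---|
| Divide-and-Conquer | at least $\sigma(\gamma)$ | $1$ |
| Covering | at least $\rho(\gamma)$ | at least $1+\rho(\gamma)$ |
| Breadth-First Covering | $\rho(\gamma)$ | $1$ |

For $\gamma=0.1$, we have $\rho\approx0.76$ and $\sigma\approx0.99$.

### 3.3 Accuracy

Suppose the examples are drawn independently from a distribution whose samples always have edge $\gamma$, with $m$ and $l$ bounded over the whole domain. Each clause in the hypothesis is described by at most $T$ choices among $ml$ resolvents. For fixed $\gamma$, $m$ and $l$, the hypothesis is therefore described by $\tilde O(s^{\rho(\gamma)})$ bits.

With probability $1-\delta$, every member of a finite class $\mathcal H$ that is consistent with the sample has error at most $(\ln|\mathcal H|+\ln(1/\delta))/s$ [3]. At any fixed confidence the error is thus $\tilde O(s^{\rho(\gamma)-1})$. Up to logarithmic factors, error $\varepsilon$ is reached with at most

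$$(1/\varepsilon)^{1+1/(\mathrm e\gamma)}$$

examples and checks. The exponent is of order $1/\gamma$, compared with $1/\gamma^2$ for the tree size in [13].

## 4 A Quadratic Lower Bound

One might hope to drop the assumption on the edge and compete with Covering on every problem. This would contradict a standard conjecture.

In the Orthogonal Vectors problem, we are given two lists $U$ and $V$ of $\nu$ vectors in $\{0,1\}^D$. The question is whether some member of $U$ and some member of $V$ have inner product zero. The *Orthogonal Vectors conjecture* states that there is no $\varepsilon>0$ such that, for every constant $c$, the problem with $D=c\log\nu$ can be solved in time $O(\nu^{2-\varepsilon})$. It follows from the Strong Exponential Time Hypothesis [18]; see also [1].

Appendix C shows that, under this conjecture, no algorithm for Boolean problems with running time $s^{2-\varepsilon}d^{O(1)}$ stays within a factor $d^{1-\varepsilon}$ of the number of clauses found by Covering. A further factor of a small power of $s$ does not help. The algorithm need not resemble Covering, and may return any valid set of derived clauses. Since Covering itself runs in time $s^2d^{O(1)}$, the exponent 2 in [5] is optimal for this task.

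In the reduction, a positive example that represents a member of $U$ can share a clause with others only if that member has no orthogonal partner. A compact hypothesis therefore rules out most of $U$. The main difficulty is to make the greedy heuristic find the shared clauses. This is done by adding examples that steer the information gain.

## 5 Concluding Remarks

Whether compactness requires quadratic cost depends on the guarantee that is asked for. On problems with a fixed edge, the optimal worst-case size exponent is attainable at nearly linear cost, so the advantage of the larger hypothesis space does not depend on restarting from the overly general clause. Matching Covering on every problem requires essentially quadratic time under the Orthogonal Vectors conjecture, even on problems where Divide-and-Conquer is linear.

The guarantee for Breadth-First Covering is a worst-case one, and Covering may find a much smaller hypothesis on a particular problem. The factor $K$ is large and we report no experiments, so no claim is made about small example sets. We have not treated noise or recursive target predicates. It also remains open whether a subquadratic algorithm can stay within a factor $d^{O(1)}$ of Covering.

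## Appendix A

This appendix establishes the validity, cost and size guarantees for Breadth-First Covering.

**Theorem 1** *Let the target predicate be non-recursive, let $\gamma\in(0,1)$, and let $T$ and $K$ be as in Figure 1.*

*(i) BFC makes at most $mlKT(p+n)$ coverage checks.*

*(ii) If BFC does not fail, it returns a valid hypothesis with at most $Kn^r$ clauses, where $r\le\rho(\gamma)$ is the largest value of $\ln a/\ln b$ among the selected resolvents.*

*(iii) If the problem has edge $\gamma$, BFC does not fail.*

**Proof** Call the processing of one entry a *step*. Every selected resolvent satisfies

$$a\ge\gamma,\qquad b\le a,\qquad b\le1-\gamma .$$

Since $\mu/a\ge1$, all masses remain in $[1,2)$. Hence $|\Delta|\le2/\gamma$ and $\eta|\Delta|\le1/8$, so all weights remain positive.

A resolvent covers only examples covered by its parent. The set $N$ of an entry is therefore exactly the set of negative examples covered by its clause, and it is non-empty. Part (iii) now follows from the definition of edge, by giving weight zero to the examples outside $S$.

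*Cost.* A step replaces the contribution $\mu|N|$ of an entry by a total of $(\mu/a)\,b|N|\le\mu|N|$. At the start of every round, therefore,

$$\sum_F|N|\le\sum_F\mu|N|\le Kn .$$

Trimming ensures that $\sum_F|S|\le Kp$. Each member of $S$ and $N$ is checked against at most $ml$ resolvents, and there are $T$ rounds. This proves (i).

*Size.* Let $\Phi$ be the sum of $\mu|N|^r$ over the unprocessed entries of $F$ and the entries of $F'$. Initially $\Phi=Kn^r$. In a step with $b>0$ we have $b^r\le a$, so $\Phi$ does not increase. A step with $b=0$ adds at most one clause to $H$ and decreases $\Phi$ by $\mu|N|^r\ge1$. Thus $|H|\le Kn^r$.

*Validity.* The clauses in $H$ are derived clauses and cover no negative example. It remains to show that they cover every positive example.

A step leaves the total weight of $E^+$ unchanged, since

$$\sum_{x\in S}w(x)\Delta(x)=\frac\mu a\,w(S_R)-\mu\,w(S)=0 .$$

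Trimming increases the total weight by at most $p$ per round. Hence at all times

$$w(x)\le p(T+1)\quad\text{for all }x\in E^+. \tag{1}$$

Suppose that $x\in E^+$ is not covered by $H$. Define its *load* as the total mass of the entries that list it, among the unprocessed entries of $F$ and the entries of $F'$. A step with $x\in S$ changes the load by exactly $\Delta(x)$. This includes steps with $b=0$, because then $x\notin S_R$.

An entry present after round $T$ would have $1\le|N|\le n\mathrm e^{-\gamma T}<1$. So no entry remains, and the final load of $x$ is zero.

Consider the moment just after $x$ is trimmed for the last time, or the start if it is never trimmed. At that moment $w(x)=1$ and the load is at least $K$. Summing over all later steps with $x\in S$ gives

$$\sum\Delta(x)\le-K .$$

In each later round, $x$ is listed in at most $K$ entries both at the beginning and at the end. The sum of $|\Delta(x)|$ over the round is at most the old load plus the new load, and so at most $4K$. Consequently

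$$\sum\Delta(x)^2\le\frac2\gamma\cdot4KT=\frac K{2\eta}.$$

Since $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$, the final weight satisfies

$$\ln w(x)\ge-\eta\sum\Delta(x)-\eta^2\sum\Delta(x)^2\ge\frac{\eta K}2>\ln\big(p(T+1)\big).$$

This contradicts (1). ■

## Appendix B

This appendix proves the two bounds used for comparison in section 3.2. The arguments are of a standard kind. That trees pay $1/\gamma^2$ in the exponent is anticipated in [13], and a related gap for approximating the majority function appears in [16].

**Proposition 2** *Fix $\gamma\in(0,1)$ and $r>0$. In each of the following cases, for all sufficiently large $n$, there is a Boolean problem with edge $\gamma$, $p=n$ and $d=O(\log n)$ that has the stated property.*

*(i) If $r<\rho(\gamma)$: every valid hypothesis has at least $n^r$ clauses.*

*(ii) If $r<\sigma(\gamma)$: every valid hypothesis obtainable by Divide-and-Conquer has at least $n^r$ clauses.*

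**Proof** Let $0<b<a<1$ be constants with $\xi=(a-b-\gamma)/2>0$, and put $d=\lceil\xi^{-2}\ln n\rceil$. Let $Q^+$ and $Q^-$ be the distributions on $\{0,1\}^d$ whose bits are independently 1 with probability $a$ and $b$ respectively. Draw $n$ positive examples from $Q^+$ and $n$ negative examples from $Q^-$. All assertions about the sample below hold with probability tending to 1.

By Hoeffding's inequality, every positive example has at least $(a-\xi)d$ ones and every negative example at most $(b+\xi)d$. The uniform distribution over the tests $X_i=1$ then shows that the problem has edge $\gamma$.

(i) By continuity, $a$ and $b$ can be chosen so that $r_0=\ln a/\ln b>r$. Since $a=b^{r_0}$ and $1-a\le(1-b)^{r_0}$, every derived clause satisfies $Q^+(C)\le Q^-(C)^{r_0}$.

There are $3^d$ derived clauses, and $3^d\mathrm e^{-2d}\to0$. Hence every clause with $Q^-(C)>2d/n$ covers a negative example. The clauses of a valid hypothesis thus have $Q^+(C)\le\pi$, where $\pi=(2d/n)^{r_0}$.

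By the Chernoff bound, a fixed clause with $Q^+(C)\le\pi$ covers more than $2n\pi$ positive examples with probability at most $\mathrm e^{-n\pi/3}$. Since $r_0<1$, a union bound shows that no such clause does. At least $1/(2\pi)\ge n^r$ clauses are therefore needed.

(ii) Choose $g\in(\gamma,1)$ with $\sigma(g)>r$, and let $a=(1+g)/2$ and $b=(1-g)/2$. A hypothesis with $k$ clauses obtained by Divide-and-Conquer corresponds to a decision tree. After pruning the subtrees that contain none of the clauses, the tree has $L\le kd+1$ leaves.

Let $\mathrm{err}$ be the $Q^+$-probability that the tree rejects plus the $Q^-$-probability that it accepts. A fixed tree is consistent with the sample with probability at most $\mathrm e^{-n\cdot\mathrm{err}}$. There are at most $(d+2)^{2L}$ labelled trees with $L$ leaves. By a union bound over all $L$, every consistent tree has

$$\mathrm{err}\le3L\ln(d+2)/n. \tag{2}$$

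Put $\theta=\sqrt{1-g^2}$ and $\lambda=\sqrt{(1+g)/(1-g)}$. Consider a leaf of depth $h$, and let $z$ be the number of ones minus the number of zeros on its path. Its probabilities under $Q^+$ and $Q^-$ are $2^{-h}\theta^h\lambda^{z}$ and $2^{-h}\theta^h\lambda^{-z}$. It contributes at least the smaller of these to $\mathrm{err}$.

Take expectations over the leaf reached by a uniformly random vector. Then $\mathbb E h\le\log_2L$, because $\mathbb Eh$ is the entropy of this leaf. Also $\mathbb Ez^2=\mathbb Eh\le d$, because $z$ is a stopped simple random walk. Jensen's inequality gives

$$\mathrm{err}\ge\mathbb E\big[\theta^h\lambda^{-|z|}\big]\ge\theta^{\log_2L}\lambda^{-\sqrt d}=L^{1-1/\sigma(g)}\,n^{-o(1)}.$$

Together with (2), this yields $L\ge n^{\sigma(g)-o(1)}$, and hence $k\ge n^r$. ■

## Appendix C

This appendix proves the lower bound of section 4. For a Boolean problem $E$, let $\mathrm{cov}(E)$ be the largest number of clauses that Covering with information gain can return, over all ways of breaking ties.

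**Theorem 3** *Assume the Orthogonal Vectors conjecture. For all $\varepsilon\in(0,1)$ and $c\ge1$ there is a $\delta>0$ with the following property. No algorithm runs in time $O(s^{2-\varepsilon}d^c)$ and returns, for every Boolean problem $E$ with $s$ examples and $d$ attributes, a valid hypothesis with at most $s^\delta d^{1-\varepsilon}\,\mathrm{cov}(E)$ clauses.*

We first describe the reduction and prove two lemmas.

Let $U$ and $V$ be lists of $\nu$ vectors in $\{0,1\}^D$. By repeating vectors, we may assume that $\nu$ is a power of two. Let $t\ge2$ be another power of two, and put $k=t\nu=2^h$. Assign a member of $U$ to each *address* $u\in\{0,1\}^h$, so that each member has exactly $t$ addresses. Write $\bar u\in\{0,1\}^{h+D}$ for $u$ followed by its assigned vector.

The attributes are $y$, $z_1$, $z_2$ and

$$x(i,j,0),\ x(i,j,1)\qquad(1\le i\le t,\ 1\le j\le h+D).$$

The two attributes with the same $i$ and $j$ form a *pair* in *block* $i$. It is an *address pair* if $j\le h$, and a *data pair* otherwise.

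The examples are generated from the *items* in the table below, which shows the attributes among $x$ and $y$ that equal 1. Here $i$ ranges over the blocks, $u$ over the addresses and $v$ over $V$.

| Item | Class | Attributes equal to 1 | Copies |
|---|---|---|---|
| main $(i,u)$ | $+$ | $X(i,u)=\{x(i,j,\bar u_j):j\le h+D\}$ | $1$ |
| neighbour $(i,u,j)$, $j\le h$ | $-$ | $X(i,u)\cup\{x(i,j,1-u_j)\}$ | $1$ |
| probe $(i,v)$ | $-$ | $\{x(i,h+j,0):v_j=1\}$ | $1$ |
| twin $(i,v)$ | $+$ | as for probe $(i,v)$ | $1$ |
| lure of a data pair | $-$ | the pair and $y$ | $10t$ |
| lure of an address pair | $-$ | the pair and $y$ | $10L$ |
| positive ballast | $+$ | $y$ | $M$ |
| negative ballast | $-$ | $y$ | $M$ |

The number $L$ is the total number of copies in the first five rows, and $Z$ is the total in the first six. We put $J=10t^2D$ and $M=100JZ$.

Each copy yields two examples. For twins and positive ballast these have $z_1z_2=01$ and $10$. For all other items they have $z_1z_2=00$ and $11$. Every main item differs from every negative item, so no vector is both positive and negative. Call the resulting problem $E$.

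**Lemma 4** *If no member of $U$ is orthogonal to a member of $V$, then $\mathrm{cov}(E)\le4k$.*

**Proof** We show by induction that each of the first $k$ clauses covers exactly one remaining main item in every block, and nothing else. Assume this for the clauses produced so far, and consider the next one.

As long as the clause does not test $z_1$ or $z_2$, such a test halves both $P$ and $N$, and so has gain zero. We shall see that a test with positive gain is always available. We may therefore ignore $z_1$ and $z_2$ and count copies of items, which only halves all gains.

For a test, let $\Delta P=P-P'$ and $\Delta N=N-N'$, and put

$$\Lambda=(1-q)P'-qN'=q\,\Delta N-(1-q)\,\Delta P .$$

The inequalities $1-1/\tau\le\ln\tau\le\tau-1$ give

$$\Lambda\le G\le\frac{q'}q\,\Lambda\le\Delta N. \tag{3}$$

Tests of the form $x=0$ and $y=1$ keep the ballast, while $x=1$ and $y=0$ remove it. While the ballast is covered,

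$$|q-1/2|\le\frac{|P-N|}{4M}, \tag{4}$$

and in particular $0.4\le q\le0.6$. Call a pair *open* if neither of its attributes has been tested.

*First phase.* We claim that, while some address pair is open, Covering selects a test $x=0$ in an open address pair, and a remaining main item stays covered in every block. Suppose the tests selected so far are of this kind. The candidates are as follows.

- A test $x=0$ in an open address pair removes the lure of that pair. By (3), its gain is at least $0.4\cdot10L-0.6L>L$.
- Any other test that keeps the ballast removes no address lure, so $G\le\Delta N\le L$.
- A test that removes the ballast has $P'\le L$, so $G\le L\ln(1/q)<L$.

Thus a test of the first kind is selected, say in pair $j$ of block $i$.

The tests $x(i,j,0)=0$ and $x(i,j,1)=0$ remove equally many negative copies. Both remove the same lure, and flipping bit $j$ of the address is a bijection between the covered neighbours that they remove. For fixed $N'$, a positive gain is strictly increasing in $P'$. The selected test therefore keeps at least half of the remaining main items covered in block $i$. It does not affect the other blocks, which proves the claim.

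At the end of this phase the clause covers exactly one main item in each block, and that item is a remaining one. It covers no neighbour and no address lure.

*Second phase.* Call a test $x=0$ in an open data pair *good* if it keeps the main item of its block, and *bad* otherwise. Each open data pair has one test of each kind. We claim that a good test is selected while some data pair is open.

Suppose this has been so until now. A probe is covered exactly when its twin is, so

$$P-N=t-10t\cdot(\text{number of open data pairs}).$$

Thus $|P-N|\le J$, and (4) gives $|q-1/2|\le\kappa$, where $\kappa=1/(400Z)$. It follows that $\Lambda$ is within $1/400$ of $(\Delta N-\Delta P)/2$ for a test that keeps the ballast. For a test that removes the ballast, $\Lambda$ is within $1/400$ of $(P'-N')/2$. There are three cases.

- A good test has $\Delta N-\Delta P=10t$, so $G\ge5t-1/400$.
- A bad test has $\Delta N-\Delta P=10t-1$. It also has $|P'-N'|\le J$, so $q'/q\le(1+2\kappa)/(1-2\kappa)\le1+5\kappa$. Since $0<\Lambda\le Z$, (3) gives $G\le5t-1/2+6/400$.
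- Any other test either keeps the ballast and has $\Delta N\le\Delta P$, or removes it and has $P'-N'\le t$. In both cases $\Lambda\le t/2+1/400$, so $G\le\max(\Lambda,0)/q<2t$.

This proves the claim.

*Last step.* Now no pair is open. If the main item covered in block $i$ has address $u$, then probe $(i,v)$ is covered exactly when $v$ is orthogonal to the vector assigned to $u$. By assumption, no probe or twin is covered. The clause thus covers only the $t$ main items and the ballast.

The test $y=0$ has gain $t\ln(1/q)$. A test $x=1$ has gain at most $\ln(1/q)$. A test that keeps the ballast has $G\le\Delta N=0$. Since $t\ge2$, Covering selects $y=0$. This completes the clause and the induction.

After $k$ clauses, all main items have been removed. The twins and the positive ballast comprise at most $2k+2$ distinct vectors, and each further clause removes at least one of them. Hence $\mathrm{cov}(E)\le3k+2\le4k$. ■

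**Lemma 5** *From any valid hypothesis $H$ for $E$ one can compute, in time $O(d(|H|+s))$, at most $|H|/t^2$ members of $U$ that include every member orthogonal to some member of $V$.*

**Proof** Say that a clause *names* $(i,u)$ if both of the following hold.

- It has a test $x=1$ in block $i$, and no such test in another block.
- Its tests $x=0$ in the address pairs of block $i$ are exactly $x(i,j,1-u_j)=0$ for $1\le j\le h$.

A clause names at most one $(i,u)$, which can be read off from the clause. Select a member of $U$ if $(i,u)$ is named for all $t$ blocks $i$ and all $t$ of its addresses $u$. At most $|H|/t^2$ members are selected.

Suppose the vector assigned to $u$ is orthogonal to $v\in V$, and fix a block $i$. Consider only examples with $z_1z_2=00$. Some clause $C\in H$ covers main item $(i,u)$.

The attributes equal to 1 in probe $(i,v)$ form a subset of $X(i,u)$. Since $C$ excludes the probe, it has a test $x=1$ in block $i$. Since $C$ excludes neighbour $(i,u,j)$, it has the test $x(i,j,1-u_j)=0$ for each $j\le h$. Since $C$ covers the main item, it has no test $x=1$ in another block and no test $x(i,j,u_j)=0$. So $C$ names $(i,u)$, and the member is selected. ■

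**Proof of Theorem 3** Put $\beta=\varepsilon/(20+2c)$ and $\delta=\beta\varepsilon/4$, and suppose that an algorithm as in the theorem exists. Given $U$ and $V$ with $D=O(\log\nu)$, choose the power of two $t$ with $\nu^\beta\le t<2\nu^\beta$, and construct $E$. Then

$$d=\tilde O(t),\qquad L=\tilde O(\nu t^2),\qquad Z=\tilde O(\nu t^3),\qquad s=\tilde O(\nu t^5).$$

Constructing $E$ and running the algorithm takes time $\tilde O(\nu^{2-\varepsilon}t^{10+c})=\tilde O(\nu^{2-\varepsilon/2})$. Let $H$ be the output.

If $|H|>4k\,s^\delta d^{1-\varepsilon}$, then an orthogonal pair exists by Lemma 4.

Otherwise apply Lemma 5, which fits within the same time bound. For large $\nu$ we have $s\le\nu^2$, and so $s^\delta\le t^{\varepsilon/2}$. The number of selected members of $U$ is at most

$$\frac{4t\nu\,s^\delta d^{1-\varepsilon}}{t^2}=\tilde O(\nu\,t^{-\varepsilon/2}).$$

Comparing each of them with all of $V$ decides the instance in time $\tilde O(\nu^{2-\beta\varepsilon/2})$.

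The total time is $O(\nu^{2-\beta\varepsilon/3})$. The exponent does not depend on the constant in $D=O(\log\nu)$, which contradicts the conjecture. ■

The same proof applies to algorithms that succeed with probability $2/3$, if the conjecture is assumed for such algorithms.
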